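# Matching First Costs Θ(√log L) for the Static Relocation Problem with One Depot in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Static Relocation Problem, convoys of at most $L$ cars move cars from overfull to underfull stations. The algorithm ReOpt first fixes transport requests by a minimum-weight matching, and then routes the convoys. Its analysis bounds the loss caused by fixing the matching by a factor $L+1$. We ask how large this loss is for stations in the Euclidean plane, with no limit on the time horizon. For one depot, we show that its worst case is $\Theta(\sqrt{\log L})$. The upper bound is constructive, and gives an $O(\sqrt{\log L})$-approximation for single-vehicle non-preemptive dial-a-ride with non-crossing requests in the plane. In contrast, the loss can be $\Omega(L^{1/6})$ with one depot in $\mathbb R^5$, and arbitrarily close to $L$ with multiple depots in the plane.

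## 1 Introduction

The operator of a carsharing system regularly has to restore a prescribed distribution of cars over the stations. This involves two decisions: which station supplies which, and along which tours the cars travel. The algorithm ReOpt of Bsaybes, Krumke, Quilliot, Wagler and Wegener [2] takes them one after the other. It matches surplus cars to free places at minimum total distance, solves the resulting Pickup and Delivery Problem, and finally tries to improve the result by rematching.

The analysis in [2] compares the best schedule serving the matching with the best schedule overall. We call the worst-case ratio of the two the *price of matching first*. For convoys of capacity $L$ that return to their depots, the bound in [2] is $L+1$. The strategy is analysed further in [13], which, as we recall it, also gives a tight example with directed distances. The stations of a city, however, lie in a plane, and in the Euclidean plane the edges of a minimum-weight matching do not cross. In this paper, we determine how much this helps.

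If the matching need not be followed, the single-depot problem is the $k$-delivery TSP. It has constant-factor approximations [1,3,4], most recently with factor 4 [8]. Once the matching is fixed, one faces a non-preemptive dial-a-ride problem. On a line, this problem has a constant-factor approximation [11]. For $n$ points in a general metric, known factors include $O(\sqrt L\log n)$ [5,6] and $\tilde O(n^{1/4})$ [14]. Even in the Euclidean plane, the optimum can exceed the usual spanning tree and flow lower bounds by a factor $\tilde\Omega(n^{1/8})$ [6]. We show that for non-crossing requests this gap is $O(\sqrt{\log L})$, independently of $n$, and that this is best possible. We know of no earlier bound that exploits the absence of crossings.

Section 2 defines the price of matching first. Section 3 gives an algorithm that serves non-crossing requests. In Section 4.1, we derive the tight bound for one depot in the plane and compare it with other spaces. Section 4.2 shows that the advantage of the plane disappears with multiple depots. We close with open questions in Section 5.

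## 2 Problem description and model

We use the model of [2] with symmetric distances $d$, capacity $L\ge2$ and an unlimited time horizon. Balanced stations are discarded, and a depot may be located at a station. Logarithms are to base 2.

A *request* $r=(s_r,t_r)$ asks for one car to be moved from $s_r$ to $t_r$. Its length is $\ell(r)=d(s_r,t_r)>0$, and $s_r,t_r$ are its *ends*. For a multiset $R$ of requests, let $W(R)=\sum_{r\in R}\ell(r)$.

A transportation schedule *serves* $R$ if the car of each request is picked up at $s_r$ and stays in its convoy until it is dropped at $t_r$. No convoy may hold more than $L$ cars. With *backhaul*, every tour ends in the depot where it starts. Without backhaul, it may end in any depot. Let $\mathrm{PD}(R)$ be the minimum total tour length of a schedule serving $R$.

A *matching* is a multiset of requests from overfull to underfull stations that removes every surplus and fills every deficit. It is *minimal* if it minimizes $W$. Every non-preemptive schedule serves some matching. Hence the optimum of the Static Relocation Problem is $\mathrm{OPT}=\min_R\mathrm{PD}(R)$, taken over all matchings.

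**Problem 1 (Price of matching first).** For a class of instances with capacity $L$, determine the supremum of $\mathrm{PD}(R)/\mathrm{OPT}$ over all instances and their minimal matchings $R$.

This is the quantity bounded in the proofs of [2]. It involves neither the insertion heuristic nor the final rematching of ReOpt.

With one depot, a single driver suffices. Let $\mathcal T$ be a minimum spanning tree of the stations and the depot, and let $\tau$ be its length. Closed subtours that begin and end empty can be spliced into a walk around $\mathcal T$, at a total extra cost of $2\tau$. The following bounds are standard (cf. [1,3]).

**Lemma 1.** *With one depot, $\mathrm{PD}(R)\ge\max\{\tau,W(R)/L\}$. If $R$ is a minimal matching, then*
$$\max\{\tau,W(R)/L\}\le \mathrm{OPT}\le14\tau+2W(R)/L .$$

*Proof.* A tour connects all stations and carries at most $L$ cars at a time. This gives the lower bounds.

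For the upper bound, serve fewer than $L$ requests by two walks around $\mathcal T$, so that the number of remaining requests is divisible by $L$. Order their origins along such a walk and cut them into blocks of $L$. Do the same for their destinations. The requests form an $L$-regular bipartite multigraph on the blocks. By König's theorem, it has a perfect matching of weight at most $W(R)/L$.

Serve each matched pair of blocks by a closed subtour that uses the paths through both blocks and the matching edge twice each. These subtours have total length at most $8\tau+2W(R)/L$, and splicing adds $2\tau$. ∎

In the plane, we identify requests with segments. Two requests *cross* if they are not collinear and share a point interior to both. A minimal matching is non-crossing, because exchanging the destinations of two crossing requests strictly reduces its weight.

## 3 A combinatorial algorithm for non-crossing requests

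Throughout this section, $R$ is a non-crossing multiset of requests in the Euclidean plane, there is one depot, and $F=W(R)/L$. We set
$$m=\max\Big\{7,\Big\lceil\sqrt{(F/\tau)\log L}\,\Big\rceil\Big\},\qquad g=\Big\lceil\frac{\log L}{m}\Big\rceil,\qquad B=\Big\lfloor\frac L{g+1}\Big\rfloor .$$
Since $1\le g\le L-1$, we have
$$2^{gm}\ge L,\qquad (g+1)B\le L,\qquad gB\ge L/4. \tag{1}$$

The algorithm has three steps. It splits $R$ into $O(m)$ classes, orders the ends in each class so that nearby requests are treated together, and cuts these orders into subtours. The resulting tour has length $O(m\tau+gF)$. The square root in our bounds comes from balancing $m$ against $g$.

### 3.1 First step: Classifying the requests

The *level* of $r$ is the integer $j$ with $2^{j-3}\le\ell(r)<2^{j-2}$.

We use the well-known one-third shift of dyadic grids. Let $j^*$ be the largest level and $\sigma=2^{j^*}/3$. For $j\le j^*$, the sets $2^j\mathbb Z$ and $\sigma+2^j\mathbb Z$ are at distance $2^j/3$. So each coordinate projection of a request of level $j$ misses one of them. Hence, for some shift in $\{0,\sigma\}^2$, the request lies inside a square of side $2^j$ of the shifted dyadic grid. We assign it to one such shift and square.

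Two requests belong to the same *class* if they agree in

1. the shift,
2. the level modulo $m$,
3. the two integer grid coordinates of their squares modulo 11, and
4. whether $|\Delta x|\le|\Delta y|$ holds.

There are at most $968m$ classes. For the rest of this section we fix one, and *square* means a square to which a request of this class is assigned. A square $Q$ has level $j(Q)$ and $n_Q$ requests. Distinct squares of the same level $j$ are at distance at least $10\cdot2^j$. After exchanging the axes if necessary, all requests satisfy $|\Delta x|\le|\Delta y|$.

### 3.2 Second step: Constructing nested orders

We regard the ends of different requests as different elements, even when they are at the same station. The *length* of an ordered set of ends is the length of the path visiting them in order. Passing to a subset does not increase it.

**Definition 1.** A *nested order* for a set of requests consists of a linear order of their ends, a partition of the requests into *bundles*, and an interval $J_S$ of the order for each bundle $S$, such that:

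- **(N1)** $S$ has at most $B$ requests, all of the same level $j(S)$.
- **(N2)** $J_S$ contains the ends of $S$ and has Euclidean diameter at most $9\cdot2^{j(S)}$.
- **(N3)** If $S'\ne S$, $j(S')\le j(S)$ and $J_{S'}\cap J_S\neq\emptyset$, then $J_{S'}\subseteq J_S$ and $j(S')\le j(S)-m$.

We construct two nested orders. The first handles squares with few requests, apart from some exceptions of small total size.

**Lemma 2.** *One can mark squares of total side length $O(\tau)$ so that the requests of the unmarked squares with $n_Q\le B$ have a nested order of length $O(\tau)$.*

*Proof.* We use the light spanner theorem (see [12]). For a finite set of points in the plane, one can compute in polynomial time a graph on these points whose shortest paths are at most twice as long as the Euclidean distances, and whose total length is at most a constant times that of a minimum spanning tree. Let $G$ be such a graph on the stations and the depot.

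For each square $Q$, fix an end $p_Q$ of one of its requests. Let $G_Q$ be the union of shortest paths in $G$ from $p_Q$ to all ends of requests of $Q$. It lies within distance $3\cdot2^{j(Q)}$ of $p_Q$. Let $G_{\le j}$ be the union of all $G_Q$ with $j(Q)\le j$, and let $K_Q$ be the component of $G_{\le j(Q)}$ containing $G_Q$.

*Claim 2.1. For every level $j$ of the class, the components of $G_{\le j}$ have Euclidean diameter at most $7\cdot2^j$. If $j(Q)=j$, then $K_Q$ lies within distance $3.5\cdot2^j$ of $p_Q$.*

By induction, the components formed at lower levels have diameter at most $7\cdot 2^{j-m}<2^j/2$. So $G_Q$, together with the lower components that it meets, lies within distance $3.5\cdot2^j$ of $p_Q$. These sets are disjoint for different squares of level $j$, and are therefore the new components. ◊

Build a spanning tree $Y$ of $G$ greedily, scanning the edges of $G_{\le j}$ for increasing $j$, and the remaining edges last. Then the nodes of every $K_Q$ induce a subtree of $Y$.

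Root $Y$ and take its usual decomposition into long paths, as follows. The *height* $h(e)$ of an edge is the length of a longest downward path beginning with $e$. At every inner node, one downward edge of maximum height is called *main*. A non-main edge $e$, continued along main edges to a leaf, gives a path of length $h(e)$. These paths are edge-disjoint, so the heights of the non-main edges sum to $O(\tau)$.

Mark $Q$ if some non-main edge $e$ has its upper node in $K_Q$ and satisfies $h(e)>2^{j(Q)}$. An edge $e$ marks at most one square per level, so it marks squares of total side length at most $2h(e)$. This proves the bound on the marked squares.

Order the nodes of $Y$ by depth-first preorder, taking the main edge last at every node. Order the ends accordingly, breaking ties arbitrarily. This order has length $O(\tau)$. Each unmarked square $Q$ with $n_Q\le B$ gives one bundle.

Let $P_Q$ be the path that starts at the top node of $K_Q$ and follows main edges as long as it stays in $K_Q$. A *side subtree* of $P_Q$ is the subtree below a non-main edge whose upper node is on $P_Q$. Let $J_Q$ be the union of $P_Q$ and its side subtrees. It is an interval of the preorder and contains $K_Q$. The interval of the bundle consists of the ends located in $J_Q$.

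Since $Q$ is unmarked, $J_Q$ lies within distance $4.5\cdot2^{j(Q)}$ of $p_Q$. This gives (N2), and shows that intervals of equal level are disjoint.

Now let $j(Q')\le j(Q)-m$, and suppose that $J_{Q'}$ meets $J_Q$. Rooted subtrees that meet are nested, and a path of main edges cannot enter or leave a side subtree. Thus one of three cases occurs.

- The paths $P_Q$ and $P_{Q'}$ meet. Then $K_{Q'}\subseteq K_Q$. Since $P_Q$ cannot be extended by a main edge within $K_Q$, we get $P_{Q'}\subseteq P_Q$ and $J_{Q'}\subseteq J_Q$.
- The path $P_{Q'}$ lies in a side subtree of $P_Q$. Again $J_{Q'}\subseteq J_Q$.
- The path $P_Q$ lies in a side subtree of $P_{Q'}$. Then $J_Q\subseteq J_{Q'}$. This is impossible, because $J_Q$ has diameter at least $2^{j(Q)-3}>9\cdot2^{j(Q')}$.

Hence (N3) holds. ∎

For the remaining squares we use the absence of crossings. We first arrange the requests from left to right, in a Lipschitz version of the familiar ordering of disjoint segments.

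**Lemma 3.** *Consider $n$ non-crossing requests with $|\Delta x|\le|\Delta y|$, and a compact interval containing the heights of their ends. The requests can be numbered so that request $i$ lies on a curve $x=f_i(y)$, where $f_1\le\dots\le f_n$ are piecewise linear 1-Lipschitz functions on this interval.*

*Proof.* Call two functions, each defined on an interval, *compatible* if their difference does not take both signs. The requests are graphs of pairwise compatible functions. We extend these one at a time, preserving compatibility.

Let $y_0<\dots<y_p$ be the heights of the ends together with the end points of the given interval. Suppose that $f$ is defined up to $y_k$. Let $\mathcal H$ be the set of other functions defined on all of $[y_k,y_{k+1}]$. They are totally ordered there. Call $h\in\mathcal H$ *left* if $h<f$ somewhere, *right* if $h>f$ somewhere, and *neutral* otherwise.

If $h$ is left and $h'$ is right, consider the larger of the two witnessing heights. All three functions are defined there, and $h\le f\le h'$ holds with one strict inequality. Hence $h\le h'$ wherever both are defined.

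On $[y_k,y_{k+1}]$, let $h^-$ be the largest left function, or $-\infty$ if there is none. Let $h^+$ be the smallest right function, or $+\infty$. Let $h^0$ be a neutral function if one exists, and the constant $f(y_k)$ otherwise. Extend $f$ by
$$\min\{h^+,\max\{h^-,h^0\}\}.$$
This extension is continuous and 1-Lipschitz. It is compatible with all left and right functions. If a neutral function exists, the extension equals a member of $\mathcal H$, so it is compatible with all neutral functions too. A function outside $\mathcal H$ either gains no common domain with $f$ or shares only the height $y_{k+1}$ with it.

Downward extension is symmetric. In the end, the functions have a common domain and are totally ordered. ∎

The next construction joins pieces of $\mathcal T$ along the boundaries of regions, as in Karp's partitioning argument [10]. The difficulty is to avoid paying for the same boundary at many levels.

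**Lemma 4.** *For any set $\mathcal Q$ of squares, their requests have a nested order of length $O(\tau+A)$, where $A=\sum_{Q\in\mathcal Q}\lceil n_Q/B\rceil\,2^{j(Q)}$.*

*Proof.* Let $I_Q$ be the half-open dyadic interval of heights of $Q$. Number the requests by Lemma 3, using an interval that contains every $I_Q$.

A *rectangle* is a pair $\rho=X\times I$, where $X$ is an interval of request numbers and $I$ is a half-open interval of heights. It *contains* the ends whose request number is in $X$ and whose height is in $I$. Its region is
$$\Omega(\rho)=\{(x,y):y\in\bar I,\ f_{\min X}(y)\le x\le f_{\max X}(y)\}.$$
Define $\Omega^\circ(\rho)$ in the same way, with the interior of $I$ and strict inequalities. Then $\partial\rho=\Omega(\rho)\setminus\Omega^\circ(\rho)$ is a closed polygonal curve, possibly degenerate. Every end located in $\Omega^\circ(\rho)$ is contained in $\rho$. If $\rho$ and $\rho'$ are disjoint, then $\Omega^\circ(\rho)$ misses $\Omega(\rho')$.

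*Walls and bundles.* Let $X_Q$ be the smallest interval containing the numbers of the requests of $Q$. By the Lipschitz property, $\Omega(X_Q\times I_Q)$ extends at most $2^{j(Q)}$ to the left and right of $Q$. In particular, different squares with the same $I_Q$ have disjoint intervals $X_Q$.

Split $X_Q$ into $\lceil n_Q/B\rceil$ intervals, each with at most $B$ requests of $Q$. The $\lceil n_Q/B\rceil+1$ half-integers bounding these intervals are the *walls* of $Q$. They are *active* in every dyadic interval $I\subseteq I_Q$. A *box* is a rectangle $X\times I$, where $I$ is dyadic and $X$ consists of the integers between two consecutive walls active in $I$. Any two boxes are nested or disjoint.

The requests of $Q$ whose ends lie in the same box $X\times I_Q$ form a bundle $S$. We call this box a *bundle box*, and let $J_S$ be the set of all ends that it contains. Different bundles have different boxes, and conditions (N1)–(N3) hold. It remains to find a short order in which every $J_S$ is an interval.

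*Columns and bands.* For a bundle box $X\times I$, let $I^*\supseteq I$ be the largest dyadic interval in which both walls bounding $X$ are active. Then $X\times I^*$ is a box, which we call a *column*. Cut each column horizontally at the top and bottom of all bundle boxes that give rise to it. The resulting rectangles are its *bands*. Every bundle box is a union of consecutive bands of its column.

*Claim 4.1. The boundaries of all columns and bands have total length $O(A)$.*

By maximality of $I^*$, one of the two walls of a column belongs to a square $Q$ with $I_Q=I^*$. Each wall bounds at most two boxes over $I_Q$. So at most $4\lceil n_Q/B\rceil$ columns are attributed to $Q$.

A column has width at most $3|I|$ at the heights in $I$, and hence width at most $5|I^*|$ throughout. Its boundary has length at most $13|I^*|$. The columns therefore contribute at most $52A$.

The bundle boxes of one square $Q$ lie side by side, so their tops and bottoms have total length at most $6\cdot2^{j(Q)}$. Thus all cuts together have length at most $6A$, and the bands contribute at most $52A+12A$. ◊

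*Claim 4.2. A column $X'\times I'$ properly contained in a column $X\times I^*$ lies in one of its bands.*

By maximality of $I'$, we have $X'\subsetneq X$. Suppose that the top or bottom of a bundle box $X\times I$ has its height in the interior of $I'$. Since both intervals are dyadic, $I\subsetneq I'$. Then the boxes $X\times I$ and $X'\times I'$ meet without being nested, a contradiction. ◊

*The order.* Let $\rho$ be a band. Its *children* are the maximal columns that lie in $\rho$, other than its own column. We also treat the whole plane as a band with empty boundary, whose children are the maximal columns. With $\varphi$ ranging over the children of $\rho$, put
$$U(\rho)=\Omega^\circ(\rho)\setminus\bigcup_\varphi\Omega(\varphi),\qquad N(\rho)=\partial\rho\ \cup\ (\mathcal T\cap U(\rho))\ \cup\ \bigcup_\varphi\partial\varphi .$$
Here $\mathcal T$ is drawn with straight edges. Every end contained in $\rho$ but in none of its children lies on $N(\rho)$.

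The network $N(\rho)$ is connected. Indeed, for a band $\rho=X\times I$, the ends of request $\min X$ lie on $\mathcal T$ and outside $\Omega^\circ(\rho)$. So $\partial\rho\cup(\mathcal T\cap\Omega(\rho))$ is connected, and this also holds for the whole plane. The set remains connected when we add the regions $\Omega(\varphi)$, because each of them contains an end. A path in the enlarged set can be rerouted along $\partial\varphi$ to avoid each $\Omega^\circ(\varphi)$, and then lies in $N(\rho)$.

We define closed walks recursively.

- The walk of a band $\rho$ is an Euler tour of the doubled network $N(\rho)$. It lists each end contained in $\rho$ but in no child when it first reaches that end. On first reaching the lower left corner of a child, it performs the walk of that child.
- The walk of a column climbs its left side, performs the walk of each band from that band's lower left corner, and descends again.

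The walk of the whole plane lists every end once. Consecutive bands of a column are listed consecutively, so each $J_S$ is an interval. The sets $U(\rho)$ are pairwise disjoint. By Claim 4.1, the total length is at most $2\tau+O(A)$. ∎

### 3.3 Third step: Serving the requests

Following a nested order directly may exceed the capacity, because arbitrarily many bundles can be nested. We cut the hierarchy of bundles at a well-chosen offset, in the spirit of iterated tour partitioning [7].

**Lemma 5.** *If $R'$ has a nested order of length $C$, then $R'$ can be served by closed subtours of total length $O(C+W(R')/L)$.*

*Proof.* By (N3), the bundles form a forest in which $S$ is an ancestor of $S'$ if $J_{S'}\subseteq J_S$ and $j(S')<j(S)$. Let $a(S)$ be the number of requests in the proper ancestors of $S$. Give $S$ the *labels* $a(S)+1,\dots,a(S)+|S|$. Along a downward path, the labels are consecutive integers.

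Let $\Lambda=gB$ and $\theta\in\{1,\dots,\Lambda\}$. A bundle is a *head* if it is a root or has a label congruent to $\theta$ modulo $\Lambda$. A non-root $S$ is a head for exactly $|S|$ values of $\theta$. By averaging, we can choose $\theta$ so that
$$\sum_{H\text{ non-root head}}2^{j(H)}\le\frac1\Lambda\sum_S|S|\,2^{j(S)}\le\frac{32\,W(R')}L. \tag{2}$$

The *slice* of a head $H$ consists of $H$ and the non-heads whose nearest head ancestor is $H$. Let $E_H$ be the ordered set of ends of its requests. Traverse $E_H$ forwards, serving the requests whose origin precedes their destination. Then traverse it backwards, serving the others.

At any moment, the cars on board belong to bundles whose intervals share an element. These bundles lie on one downward path of the slice. Below $H$, this path has no label congruent to $\theta$. So the load is less than $B+\Lambda$, which is at most $L$ by (1).

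To bound the lengths, consider the forest induced on the heads. Let $H_2$ be a grandchild of $H$ in this forest, with $H_1$ between them.

*Claim 5.1. If a request $r$ of the slice of $H$ has an end in $J_{H_2}$, then $\operatorname{diam}J_{H_2}\le72\,\ell(r)/L$.*

The bundle $S$ of $r$ is an ancestor of $H_2$. As it lies in the slice of $H$, it is also an ancestor of $H_1$. The path from $H_1$ to $H_2$ has two labels congruent to $\theta$. It therefore has more than $gB$ requests, and at least $g+1$ bundles. By (N3), $j(H_2)\le j(S)-gm$. The claim now follows from (N2), (1) and $2^{j(S)}\le8\ell(r)$. ◊

The intervals of the grandchildren of $H$ are disjoint. Enlarge $E_H$ by the first and last element of each of these intervals, and by all elements of $J_H$ outside them. The path through the enlarged set has two kinds of steps.

- A step that does not lie within the interval of a grandchild is a step of the full order. It is counted in this way only for the two lowest heads whose intervals contain it. Over all heads, these steps cost at most $2C$.
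- Within the interval of a grandchild $H_2$, there are at most $1+|E_H\cap J_{H_2}|$ steps, each of length at most $\operatorname{diam}J_{H_2}$. We bound one of them using (N2) and (2), and the others using Claim 5.1.

Thus the sets $E_H$ have total length at most $2C+(9\cdot32+2\cdot72)W(R')/L$. Each is traversed twice. ∎

## 4 Approximation factors

### 4.1 Single depot

**Theorem 1.** *Let $R$ be a non-crossing multiset of requests in the Euclidean plane, with one depot, and let $F=W(R)/L$. The algorithm of Section 3 computes a tour serving $R$ of length*
$$O\big(\tau+F+\sqrt{\tau F\log L}\big).$$
*It uses a number of arithmetic operations polynomial in $|R|$. In particular, it approximates $\mathrm{PD}(R)$ within a factor $O(\sqrt{\log L})$.*

*Proof.* Consider a class $R_c$. Apply Lemma 2, and apply Lemma 4 to the squares that are marked or have $n_Q>B$. For these squares,
$$A\le\sum_{Q\text{ marked}}2^{j(Q)}+\sum_{Q:\,n_Q>B}\frac{2n_Q}B\,2^{j(Q)}\le O(\tau)+\frac{16\,W(R_c)}B .$$
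By Lemma 5, the class is served by closed subtours of total length $O(\tau+W(R_c)/B)$. Sum over the $O(m)$ classes and splice the subtours together. By (1), the resulting tour has length $O(m\tau+gF)$. The choice of parameters gives
$$m\tau\le8\tau+\sqrt{\tau F\log L},\qquad gF\le F+\sqrt{\tau F\log L}.$$

Only nonempty classes and squares are processed. The numbers of bundles, columns and bands are $O(|R|)$, and only $O(|R|)$ offsets in Lemma 5 give different sets of heads. So all constructions are polynomial. The approximation factor follows from Lemma 1. ∎

Next, we show that the factor $\sqrt{\log L}$ is necessary, even when all requests are parallel.

**Theorem 2.** *For the Static Relocation Problem with one depot in the Euclidean plane, the price of matching first is $\Theta(\sqrt{\log L})$. The lower bound holds on instances whose minimal matching is unique.*

*Proof.* The upper bound follows from Theorem 1 and Lemma 1, since minimal matchings are non-crossing.

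For the lower bound, we let $K$ streets supply the same long district. The convoy must either pass through the district many times, or share its capacity among many streets and return to each of them often.

Let $K$ be the largest integer with $L_0:=K^22^K\le L$. Then $L<8L_0$ and $K=\Theta(\log L)$. For $j=1,\dots,K$, set
$$h_j=K2^j,\qquad\mu_j=2^{K-j},\qquad N=h_K,$$
so that $K\mu_jh_j=L_0$.

The *sites* are the $KN$ integer points $(x,y)$ with $1\le x\le N$ and $-K<y\le0$. Choose pairwise distinct offsets $\eta_{j,y}\in[0,\tfrac12]$. For every site $(x,y)$ and every $j$, create $\mu_j$ requests of *type* $j$ from $(x+\eta_{j,y},h_j)$ to $(x+\eta_{j,y},y)$. These requests define the surpluses and deficits, and form a matching $R$. The depot is at an underfull station.

In every matching, the vertical displacements have the same sum. Only $R$ has no horizontal displacement, so it is the unique minimal matching.

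The stations lie on $2K$ horizontal segments of length at most $N$, whose left ends can be joined by a path of length at most $2N$. Hence $\tau\le4KN$. Moreover, $W(R)\le\sum_jKN\mu_j\cdot2h_j=2KNL_0$. Lemma 1 gives
$$\mathrm{OPT}\le60KN. \tag{3}$$

Now consider a tour of length $Z$ serving $R$. Its actions of type $j$ alternate between $n_j$ runs of pickups and $n_j$ runs of drops. Before each run of pickups, the convoy climbs through the strip $h_j/2<y<h_j$. These strips are disjoint for different $j$, so
$$\sum_jn_jh_j\le2Z. \tag{4}$$

Consider a run in which $b$ cars of type $j$ are dropped. All of them are on board after the last pickup of type $j$ preceding the run. Underfull stations of different sites are at distance at least $1/2$ from each other and from the place of this pickup. After a further distance $t$, the convoy has therefore dropped at most $2t\mu_j$ of these cars. Together, they ride a distance of at least
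$$\int_0^\infty\max\{0,b-2t\mu_j\}\,dt=\frac{b^2}{4\mu_j}.$$

There are $KN\mu_j$ cars of type $j$. By the Cauchy–Schwarz inequality, they ride a total distance of at least
$$\frac{(KN\mu_j)^2}{4\mu_jn_j}=\frac{KN^2L_0}{4n_jh_j}.$$
All cars together ride a distance of at most $LZ$. Using Cauchy–Schwarz again, and (4), we obtain
$$LZ\ \ge\ \frac{KN^2L_0}4\sum_{j=1}^K\frac1{n_jh_j}\ \ge\ \frac{K^3N^2L_0}{8Z}.$$
Since $L<8L_0$, this gives $Z\ge K^{3/2}N/8$. By (3), $\mathrm{PD}(R)/\mathrm{OPT}\ge\sqrt K/480$. ∎

Theorem 2 does not extend to all Euclidean spaces of fixed dimension. Part (ii) below uses a standard girth argument. We include it for comparison, and do not claim linear growth in general networks as new (cf. [13]).

**Theorem 3.** *With one depot, the price of matching first is (i) $\Omega(L^{1/6})$ in $\mathbb R^5$, and (ii) at least $L$ in general symmetric metrics. Both bounds hold with unique minimal matchings.*

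*Proof.* (i) Let $p=\lfloor L^{1/3}\rfloor$. For $x,y\in\{1,\dots,p\}$, consider the points
$$a_{xy}=\big(x,y,\sqrt{4p^2-x^2-y^2},0,0\big),\qquad b_{xy}=(0,0,0,x,y).$$
The distance from a point $a$ to a point $b$ depends only on $b$. Take all $p^4$ segments from the points $a$ to the points $b$, and shorten each by $1/(4p^2)$ at both ends. Let $R$ consist of the resulting requests.

Any matching of their ends, extended by the removed pieces, yields paths from points $a$ to points $b$ that use each $b$ exactly $p^2$ times. Their total length is at least that of the original segments, with equality only if all paths are straight. A line through a point $a$ and a point $b$ contains no other of these points. Hence $R$ is the unique minimal matching.

We have $\tau=O(p^2)$ and $W(R)=O(p^5)$, so $\mathrm{OPT}=O(L^{2/3})$ by Lemma 1. The stations form clusters around the points $a$ and $b$. The clusters are at mutual distance at least $1/2$, and any two are joined by at most one request. A part of a tour of length $\sqrt L$ visits at most $2\sqrt L+1$ clusters. Counting the cars already on board, it drops at most $L+(2\sqrt L+1)^2\le10L$ cars. Thus
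$$\mathrm{PD}(R)\ge\Big(\frac{p^4}{10L}-1\Big)\sqrt L=\Omega(L^{5/6}).$$

(ii) Regular graphs of any degree $L\ge 2$ and arbitrarily large girth exist [9]. Taking a component of the bipartite double cover, we obtain a connected $L$-regular bipartite graph $G$ of girth at least $\gamma$, with $n$ nodes on each side.

Create a station $(v,e)$ for each node $v$ and incident edge $e$. It has surplus one if $v$ is on the left, and deficit one otherwise. The distance between $(v,e)$ and $(v',e')$ is $d_G(v,v')$, plus $\varepsilon$ if $e\ne e'$. The depot is at a station. The unique minimal matching $R$ follows the edges of $G$.

Two disjoint perfect matchings cover the nodes of $G$ by at most $2n/\gamma$ cycles. Go around each cycle, loading $L$ cars at every left node and unloading them at the next node. At every node the convoy is empty at some moment, so the cycles can be joined by doubling fewer than $2n/\gamma$ edges. Hence $\mathrm{OPT}\le2n+4n/\gamma+O(\varepsilon Ln)$.

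An optimal tour serving $R$ projects to a closed walk in $G$ with $Z\le\mathrm{PD}(R)$ steps. Half of these steps go from left to right. Each car either traverses its own edge in this direction, or rides for at least $\gamma-1$ steps. Therefore $Ln\le Z/2+LZ/(\gamma-1)$. Letting $\gamma\to\infty$ and $\varepsilon\to0$ proves the bound. ∎

### 4.2 Multiple depots

With multiple depots, an optimal schedule need not connect all stations, so $\tau$ is no longer a lower bound. The price then becomes linear in $L$, even in the plane.

**Theorem 4.** *For the Static Relocation Problem with arbitrarily many depots in the Euclidean plane, the price of matching first is at least $L$. This holds with and without backhaul, and with unique minimal matchings.*

*Proof.* Let $q$ be a large integer, $\delta=q^{-1/2}$ and $\varepsilon=q^{-2}$. On each line $y=i\delta$ with $1\le i\le L$, create a request from $x=a/q$ to $x=(a+1)/q-\varepsilon$ for every $a=0,\dots,q-1$. Place a depot with one driver at every station.

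In every matching, the signed horizontal displacements have the same sum. The given matching $R$ is the only one whose requests all point horizontally to the right. So it is the unique minimal matching.

Let $\kappa=2$ with backhaul and $\kappa=1$ without. One driver can take the $L$ cars at $x=0$ to the stations at $x=1-\varepsilon$. Every other car can be moved by a local driver over a distance $\varepsilon$ to the left. Hence
$$\mathrm{OPT}\le\kappa(1+2L\delta+Lq\varepsilon)=\kappa+o(1)\qquad(q\to\infty).$$

Serving each request by its local driver shows that $\mathrm{PD}(R)\le2L$. In an optimal schedule serving $R$, at most $2L/\delta$ moves therefore change the line, and at most $2L^2/\delta$ cars take part in such a move. The segment of every other request is traversed from left to right. These segments are disjoint, so the drivers travel at least
$$\big(Lq-2L^2/\delta\big)\big(1/q-\varepsilon\big)=L-o(1)$$
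to the right. With backhaul, they travel equally far to the left. Thus $\mathrm{PD}(R)\ge\kappa L-o(1)$. ∎

## 5 Conclusion

We have studied how much is lost by fixing a minimal matching before routing the convoys. Table 1 collects the bounds for symmetric distances and an unlimited time horizon.

**Table 1.** The price of matching first.

| Space | Depots | Lower bound | Upper bound |
|---|---|---|---|
| $\mathbb R^2$ | single | $\Omega(\sqrt{\log L})$ | $O(\sqrt{\log L})$ |
| $\mathbb R^5$ | single | $\Omega(L^{1/6})$ | $L+1$ [2] |
| general metric | single | $L$ | $L+1$ [2] |
| $\mathbb R^2$ | multiple, with backhaul | $L$ | $L+1$ [2] |
| $\mathbb R^2$ | multiple, without backhaul | $L$ | $2(L+1)$ [2] |

For one depot in the plane, Theorem 1 also shows when the worst case can occur. The loss is bounded by a constant whenever one of $\tau$ and $W(R)/L$ exceeds the other by a factor $\log L$.

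Several questions remain open. We do not know whether the single-depot price is polynomial in $L$ in $\mathbb R^3$ or $\mathbb R^4$. It would be useful to extend Theorem 1 to non-crossing shortest paths in planar road networks. Finally, our lower bounds concern the initial matching, and it remains to determine how much of the loss the rematching step of ReOpt can recover.
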